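# SEQUENTIAL UNBIASED ESTIMATION OF DENSITY FUNCTIONALS FOR STATIONARY MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

With a fixed number of independent observations, only polynomial functionals of the distribution can be estimated without bias (Halmos [8]), and the value of a density at a point is not one of them (Rosenblatt [17]). Prakasa Rao [14] studied stationary Markov processes satisfying Doeblin's condition. He observed that the empirical measure is unbiased for the marginal density in the sense of generalized functions, recalled Borwanker's result [5] that no ordinary estimator is unbiased, and bounded the error of the biased estimators given by delta-sequences.

Much more is possible when the sample size is random. Keane and O'Brien [11] determined the functions of a Bernoulli parameter which have an unbiased estimator with values in $\{0,1\}$. Rychlik [18] removed the bias of kernel estimators by randomization, a device developed for simulation by McLeish [12] and Rhee and Glynn [16]. Blanchet and Glynn [4] gave an antithetic version for smooth functions of means and for optimal values, and Jacob and Thiery [10] studied nonnegative estimators. For the parallel existence problem in sequential testing, see Ramdas [15]. All this work rests on independent replications. For Markov chains, Asmussen, Glynn and Thorisson [3] and Glynn and Rhee [7] studied the bias caused by the initial state. We know of no description of the functionals that can be estimated without bias from one stationary path with unknown transition law.

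Here we give such a description for stationary Markov processes on the line which have transition densities. The parameter $\theta(f)$ is an arbitrary function of the marginal density $f$, which ranges over an arbitrary class. Sampling may be sequential and randomized, and an estimator need only have a finite mean. Below, $u$ and $v$ denote functionals with values in $[0,\infty]$ which are defined on all densities, finite on the given class, and lower semicontinuous in the topology of Section 2.

1. Under Doeblin's condition with unknown constants, $\theta$ is estimable if and only if $\theta=u-v$. The criterion is the same for independent observations (Theorem 3.1).
2. Under the same condition, $\theta$ has a nonnegative unbiased estimator if and only if $\theta=u$ with $u$ **concave** (Theorem 5.1).
3. Under ergodicity alone, $\theta$ is estimable if and only if $\theta=u-v$ with $u$ and $v$ **concave** (Theorem 5.1).

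The first statement uses familiar methods. The other two are the main results. For weakly continuous functionals on the class of all densities, we also show that one explicit estimator solves the ergodic problem whenever any estimator does (Theorem 5.2). Section 6 treats the density at a point and other examples. Section 7 finds the critical mixing exponent for estimating a smooth nonlinear function of a probability with finite variance and finite expected sample size.

## 2. Preliminaries

Let $\mathcal F_0$ be the set of all probability densities on $R$. For $f\in\mathcal F_0$ write $\pi(dx)=f(x)dx$, and let $\mathcal M(f)$ be the set of laws of stationary Markov processes $\{X_n, n\ge1\}$ which have marginal density $f$ and a transition density. Such a law is determined by the density $q$ of $(X_1,X_2)$, which may be any density with both marginals equal to $f$. No continuity is assumed. Let $\beta(k)$ be the total variation distance between the law of $(X_1,X_{k+1})$ and $\pi\otimes\pi$.

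For $\mathcal F\subset\mathcal F_0$, let
$$\mathcal I(\mathcal F)\subset\mathcal D(\mathcal F)\subset\mathcal E(\mathcal F)$$
consist of the members of $\bigcup_{f\in\mathcal F}\mathcal M(f)$ which, respectively, are independent, satisfy Doeblin's condition $(D_0)$, and are ergodic. Condition $(D_0)$ amounts to the bound $|p^{(k)}(x,A)-\pi(A)|\le r\rho^k$ on the $k$-step transition probabilities, for some $r<\infty$ and $\rho<1$ (Doob [6], p. 221). These constants depend on the process.

A *sequential estimator* consists of a stopping time $N$ for the $\sigma$-fields $\sigma(\xi,X_1,\dots,X_n)$, where $\xi$ is an independent uniform variable, and a real Borel function $T$ of $(\xi,X_1,\dots,X_N)$. It is *unbiased* for $\theta$ on a class of processes if, for each member,
$$N<\infty\ \text{ a.s.},\qquad \mathrm E|T|<\infty,\qquad \mathrm E\,T=\theta(f).$$
We then call $\theta$ *estimable* on that class.

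If $T\ge0$, let $h_n(x_1,\dots,x_n)$ be the integral over $\xi$ of $\min(T,n)1\{N\le n\}$. This is a bounded Borel function, and for every law $P$,
$$U(P):=\mathrm E_P[T;N<\infty]=\sup_n \mathrm E_P\,h_n(X_1,\dots,X_n).\tag{2.1}$$

A *regular functional* is one of the form
$$H(f)=\int h(x_1,\dots,x_d)f(x_1)\cdots f(x_d)\,dx$$
with $h$ bounded and Borel. It is Lipschitz for the $L^1$ norm. We give $\mathcal F_0$ the weakest topology which makes all regular functionals continuous. This topology lies between those of weak convergence and of $L^1$ convergence. Let $\mathcal L$ be the set of lower semicontinuous functionals $u:\mathcal F_0\to[0,\infty]$, and let $\mathcal C$ be the set of its concave members.

We shall use the randomization of [12], [16] and [18] in the following form. Let $\Delta_0,\Delta_1,\dots$ be statistics, each depending on finitely many observations, with $\sum \mathrm E|\Delta_j|<\infty$. Draw $J$ independently with $\mathrm P(J=j)=\alpha_j>0$, and put $T=\Delta_J/\alpha_J$. Then
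$$\mathrm E|T|=\sum_j\mathrm E|\Delta_j|,\qquad \mathrm E\,T=\sum_j\mathrm E\,\Delta_j.\tag{2.2}$$

For a set $B$ with $\pi(B)>0$, write $f_B=f1_B/\pi(B)$.

LEMMA 2.1. *Let $f=wg+(1-w)g'$, where $g,g'\in\mathcal F_0$ and $0<w<1$. There are sets $B_m$ such that $\pi(B_m)\to w$, $f_{B_m}\to g$ and $f_{B_m^c}\to g'$.*

PROOF. Put $a=wg/f$, with $0/0=0$. Let $B_m$ be the set of $x$ for which the fractional part of $mx$ is less than $a(x)$. Then $1_{B_m}\to a$ weak\* in $L^\infty(R)$. For simple $a$ this is the Riemann–Lebesgue lemma for periodic functions, and the general case follows by squeezing $a$ between simple functions. Product functions span a dense subspace of $L^1(R^d)$, so the tensor powers of $1_{B_m}$ and of $1-1_{B_m}$ also converge weak\*. Integrate them against $hf^{\otimes d}$. ∎

The next lemma is a variant of the law of large numbers for $U$-statistics in [1].

LEMMA 2.2. *For a process in $\mathcal E(f)$ and a bounded Borel function $h$ on $R^d$, the average $\bar h_n$ of $h(X_{i_1},\dots,X_{i_d})$ over distinct indices at most $n$ tends to $H(f)$ in probability.*

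PROOF. Let $k_j$ be the density of $(X_1,X_{j+1})$ with respect to $\pi\otimes\pi$. We have $k_j(x,y)=\int k_1(x,z)k_{j-1}(z,y)\pi(dz)$, and $k_{j-1}$ integrates to one in each variable. Jensen's inequality gives
$$\int(k_j-M)^+d\pi^{\otimes2}\le\int(k_1-M)^+d\pi^{\otimes2}=:\eta(M),$$
and $\eta(M)\to0$ as $M\to\infty$. Thus $\mathrm P\{k_j(X_1,X_{j+1})>2M\}\le2\eta(M)$. By the Markov property, for all distinct indices and all Borel sets $B$,
$$\mathrm P\{(X_{i_1},\dots,X_{i_d})\in B\}\le2d\,\eta(M)+(2M)^{d-1}\pi^{\otimes d}(B).\tag{2.3}$$
For a linear combination $h'$ of indicators of rectangles, the assertion follows from the ergodic theorem. Approximate $h$ in $L^1(\pi^{\otimes d})$ by such functions with $\|h'\|_\infty\le\|h\|_\infty$. By (2.3), $\mathrm E|\bar h_n-\bar h'_n|$ becomes small uniformly in $n$. ∎

## 3. Estimators under Doeblin's condition

THEOREM 3.1. *For any $\mathcal F\subset\mathcal F_0$ and $\theta:\mathcal F\to R$, the following are equivalent:*

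(a) *$\theta$ is estimable on $\mathcal D(\mathcal F)$;*

(b) *$\theta$ is estimable on $\mathcal I(\mathcal F)$;*

(c) *$\theta=u-v$ on $\mathcal F$ for some $u,v\in\mathcal L$ which are finite on $\mathcal F$.*

PROOF. Clearly (a) implies (b). Under independence, (2.1) is a supremum of regular functionals. Applying it to $T^+$ and $T^-$ shows that (b) implies (c).

Assume (c). It suffices to estimate $u$. By lower semicontinuity, $u$ is the supremum of its minorants of the form $\Phi(H_1,\dots,H_l)$, where the $H_i$ are regular and $\Phi$ is bounded, nonnegative and Lipschitz. These minorants are continuous on the separable metric space $(\mathcal F_0,\|\cdot\|_1)$, so countably many of them have the same supremum. Taking finite maxima gives functionals $u_j\uparrow u$ of the same form, with $u_j\le M_j$ and the corresponding $\Phi\le M_j$, say.

Replace each $H_i$ in $u_j$ by an average over disjoint groups of observations. By Chebyshev's inequality we obtain a function $0\le\psi_j\le M_j$ of $n_j$ variables such that $\mathrm E|\psi_j-u_j(f)|\le2^{-j}$ for independent observations, whatever $f$ is.

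Choose an integer $k_j\ge2^jM_jn_j$ and evaluate $\psi_j$ at $X_{k_j},X_{2k_j},\dots,X_{n_jk_j}$. The law of this vector is within $n_j\beta(k_j)$ of the product law. For a process in $\mathcal D(f)$ we have $\beta(k)\le C/k$, so that
$$\mathrm E|\psi_j-u_j(f)|\le(1+C)2^{-j}.$$
Put $\Delta_j=\psi_j-\psi_{j-1}$, with $\psi_{-1}=0$. Since $u_j(f)$ increases to $u(f)<\infty$, we have $\sum\mathrm E|\Delta_j|<\infty$ and $\sum\mathrm E\Delta_j=u(f)$. Now use (2.2). ∎

*Remark.* With another choice of $k_j$, the proof applies to all processes in $\mathcal E(\mathcal F)$ with $\beta(k)=O(r_k)$, for any prescribed sequence $r_k\to0$.

## 4. Estimation of concave functionals via delta-sequences

We now drop all assumptions on the rate of mixing. Fix $u\in\mathcal C$, and for $L=1,2,\dots$ define
$$u_L(f)=\inf_{g\in\mathcal F_0}\{\min(u(g),L)+L\|f-g\|_1\}.\tag{4.1}$$
These functionals are bounded, nonnegative and Lipschitz in $L^1$. They increase with $L$ and do not exceed $u$.

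They are also concave. To see this, let $f=w_1f_1+w_2f_2$ be a convex combination and let $g\ne f$. Put $a=\min(f,g)/f$, with $0/0=0$, and
$$g_i=af_i+\frac{(g-f)^+}{\int(g-f)^+}\int(1-a)f_i,\qquad i=1,2.$$
If $g=f$, put $g_i=f_i$. The $g_i$ are densities, and
$$w_1g_1+w_2g_2=g,\qquad w_1\|f_1-g_1\|_1+w_2\|f_2-g_2\|_1\le\|f-g\|_1.$$
Since $\min(u,L)$ is concave, the expression in braces in (4.1) is at least $w_1u_L(f_1)+w_2u_L(f_2)$.

Take the delta-sequence $\delta_m=m1_{[0,1/m]}$ and the estimators
$$\hat f_{nm}(x)=\frac1n\sum_{i=1}^n\delta_m(x-X_i)$$
of [14]. We let $m$ tend to infinity with $n$ fixed, and define
$$s_n(X_1,\dots,X_n)=\lim_{L\to\infty}\ \liminf_{m\to\infty}\ u_L(\hat f_{nm}).\tag{4.2}$$
This is a Borel function, since $u_L(\hat f_{nm})$ is continuous in the observations. Put $\Delta_0=s_1(X_1)$ and, for $j\ge1$ and $n=2^{j-1}$,
$$\Delta_j=s_{2n}(X_1,\dots,X_{2n})-\tfrac12s_n(X_1,\dots,X_n)-\tfrac12s_n(X_{n+1},\dots,X_{2n}).\tag{4.3}$$
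Set $\Delta_j=0$ if any of its terms is infinite. These are antithetic differences of the kind used in [4].

The function $\hat f_{2n,m}$ is the average of the estimators computed from the two halves of the sample. Concavity of $u_L$ and superadditivity of the lower limit therefore give
$$\Delta_j\ge0.\tag{4.4}$$
By Fatou's lemma and Jensen's inequality for $L^1$-valued random elements,
$$\mathrm E\liminf_m u_L(\hat f_{nm})\le\liminf_m u_L(f*\delta_m)=u_L(f).$$
Hence, for every stationary process with marginal density $f$,
$$\mathrm E\,s_n\le u(f).\tag{4.5}$$

THEOREM 4.1. *Let $u\in\mathcal C$. The estimator $T=\Delta_J/\alpha_J$ defined by (4.3) is nonnegative, and it is unbiased for $u$ on $\mathcal E(\{u<\infty\})$.*

PROOF. By (4.5), each $s_n$ is finite almost surely. By (2.2), (4.4) and stationarity,
$$\mathrm E\,T=\lim_j\mathrm E\,s_{2^j}\le u(f).$$
It remains to show that $\mathrm P(s_n\ge c)\to1$ for every $c<u(f)$.

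Choose regular functionals $H_1,\dots,H_l$ and $\eta>0$ such that $u(g)>c$ whenever $\max_i|H_i(g)-H_i(f)|<2\eta$. The $H_i$ are Lipschitz, so for large $L$,
$$u_L(g)\ge c\quad\text{whenever}\quad\max_i|H_i(g)-H_i(f)|<\eta.\tag{4.6}$$

Let $H$ be one of the $H_i$, with kernel $h$ on $R^d$. Then $H(\hat f_{nm})$ is the mean, over all $d$-tuples of indices, of the average of $h$ on the cube $(X_{i_1},\dots,X_{i_d})+[0,1/m]^d$. For distinct indices this vector has a density, so it is almost surely a Lebesgue point of $h$. The other tuples form a fraction $O(1/n)$ of the total. Thus
$$\limsup_m|H(\hat f_{nm})-\bar h_n|\le C/n\quad\text{a.s.}$$
Lemma 2.2 and (4.6) complete the proof. ∎

## 5. Characterization of estimable functionals

Let $T\ge0$ be any sequential estimator, unbiased or not. With $U$ and $h_n$ as in (2.1), define the *envelope* of $T$ by
$$u(f)=\sup\{U(P):P\in\mathcal M(f)\},\qquad f\in\mathcal F_0.$$
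Approximating mixtures by ergodic processes is a classical idea (Parthasarathy [13]). Here the approximating process must also be Markov and have exactly the prescribed marginal.

LEMMA 5.1. (i) *The supremum is unchanged if $P$ is restricted to $\mathcal D(f)$.*

(ii) *The envelope belongs to $\mathcal C$.*

(iii) *If $u(f)=\infty$, then $U(P)=\infty$ for some $P\in\mathcal E(f)$.*

PROOF. (i) Write $q(x,y)=c(F(x),F(y))f(x)f(y)$, where $F$ is the distribution function of $f$ and $c$ is a density on the unit square with uniform marginals. Regard the square as a torus, and convolve $c$ with a continuous, strictly positive approximate identity. The resulting densities $c_m$ have uniform marginals and converge to $c$ in $L^1$. Each is continuous and bounded away from zero.

The transition densities $c_m(F(x),F(y))f(y)$ therefore define processes $P_m\in\mathcal D(f)$. Their $n$-dimensional densities are within $n\|c_m-c\|_1$ of that of $P$ in $L^1$. By (2.1), $\liminf U(P_m)\ge U(P)$.

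(ii) We first prove lower semicontinuity. Let $t<u(f)$, and choose $P\in\mathcal M(f)$ and $n$ with $\mathrm E_Ph_n>t$. Put
$$\kappa(x,y)=\min\Big\{\frac{q(x,y)}{f(x)f(y)},M\Big\},$$
with $\kappa=0$ where $f(x)f(y)=0$. For large $M$, the regular functional
$$H(g)=\int h_n(x_1,\dots,x_n)\prod_{i<n}\kappa(x_i,x_{i+1})\prod_{i\le n}g(x_i)\,dx$$
satisfies $H(f)>t$.

For $g\in\mathcal F_0$, put $a_g(x)=\int\kappa(x,y)g(y)dy$ and $b_g(y)=\int\kappa(x,y)g(x)dx$. Note that $a_f,b_f\le1$ almost everywhere. The function
$$\frac{\kappa(x,y)g(x)g(y)}{\max(1,a_g(x))\max(1,b_g(y))}$$
has marginals $g-e_1$ and $g-e_2$, where $e_1,e_2\ge0$ and $\int e_1=\int e_2$. Add $e_1(x)e_2(y)/\int e_1$ to it, or nothing if this integral vanishes. (A similar rounding is used in [2].) The result is the pair density of a process $P_g\in\mathcal M(g)$, and
$$\mathrm E_{P_g}h_n\ge H(g)-n\|h_n\|_\infty M^{n-1}\int\{(a_g-1)^++(b_g-1)^+\}g.\tag{5.1}$$

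The square of $\int(a_g-1)^+g$ is at most $\int(a_g-a_f)^2g$. The latter is a regular functional of $g$, with kernel
$$(\kappa(x,y)-a_f(x))(\kappa(x,z)-a_f(x)),$$
and it vanishes at $g=f$. The same argument applies to $b_g$. By (5.1), $u(g)>t$ in a neighbourhood of $f$.

For concavity, let $f=wg+(1-w)g'$ and take $B_m$ from Lemma 2.1. A mixture of two stationary Markov processes living on disjoint sets is Markov, and $U$ is affine in $P$. Hence
$$u(f)\ge\pi(B_m)u(f_{B_m})+\pi(B_m^c)u(f_{B_m^c}).$$
Lower semicontinuity now gives $u(f)\ge wu(g)+(1-w)u(g')$.

(iii) Suppose $u(f)=\infty$. Lemma 2.1 with $g=g'=f$ yields sets $B$ of arbitrarily small probability for which $\pi(B)u(f_B)>1$. By lower semicontinuity, this inequality survives the removal from $B$ of any set of sufficiently small probability.

Choose such sets $B_1,B_2,\dots$ successively, with probabilities decreasing fast enough. Then the disjoint sets $A_j=B_j\setminus\bigcup_{i>j}B_i$ satisfy $\pi(A_j)u(f_{A_j})>1$, and the complement $A_0$ of their union has positive probability. For $j\ge1$, select $P_j\in\mathcal M(f_{A_j})$ and $n_j$ such that
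$$\pi(A_j)\mathrm E_{P_j}h_{n_j}>1.$$
Let $P_0$ be any member of $\mathcal M(f_{A_0})$ and let $n_0=1$. Denote the pair density of $P_j$ by $q_j$, and put
$$\varepsilon_j=\frac1{2n_j},\qquad e=\sum_j\varepsilon_jf1_{A_j},$$
$$q(x,y)=\sum_j(1-\varepsilon_j)\pi(A_j)q_j(x,y)+\frac{e(x)e(y)}{\int e}.$$
Both marginals of $q$ equal $f$, and $q>0$ wherever $f(x)f(y)>0$. So $q$ defines a process $P\in\mathcal E(f)$. From a point of $A_j$, its transition density is at least $1-\varepsilon_j$ times that of $P_j$. Thus, for each $j\ge1$,
$$\mathrm E_P[T;N<\infty,X_1\in A_j]\ge(1-\varepsilon_j)^{n_j}\pi(A_j)\mathrm E_{P_j}h_{n_j}\ge\tfrac12.$$
Summing over $j$ gives $U(P)=\infty$. ∎

We can now prove the main theorem.

THEOREM 5.1. *Let $\mathcal F\subset\mathcal F_0$ and $\theta:\mathcal F\to R$ be arbitrary.*

(a) *There is a nonnegative unbiased estimator of $\theta$ on $\mathcal D(\mathcal F)$ if and only if $\theta$ is the restriction to $\mathcal F$ of a member of $\mathcal C$. In that case there is one on $\mathcal E(\mathcal F)$.*

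(b) *The functional $\theta$ is estimable on $\mathcal E(\mathcal F)$ if and only if $\theta=u-v$ on $\mathcal F$ for some $u,v\in\mathcal C$ which are finite on $\mathcal F$.*

PROOF. Sufficiency in both parts follows from Theorem 4.1. If $T\ge0$ is unbiased on $\mathcal D(\mathcal F)$, then by Lemma 5.1 its envelope lies in $\mathcal C$ and equals $\theta$ on $\mathcal F$. This proves (a).

Let $T$ be unbiased on $\mathcal E(\mathcal F)$, and let $u,v\in\mathcal C$ be the envelopes of $T^+$ and $T^-$. They are finite on $\mathcal F$ by Lemma 5.1(iii). For $f\in\mathcal F$ and $P\in\mathcal E(f)$,
$$\mathrm E_PT^+=\theta(f)+\mathrm E_PT^-.$$
Taking suprema and using Lemma 5.1(i), we obtain
$$u(f)-v(f)=\theta(f),\qquad u(f)+v(f)=\sup_{P\in\mathcal E(f)}\mathrm E_P|T|.\tag{5.2}$$
This proves (b). ∎

A member of $\mathcal C$ which is finite on all of $\mathcal F_0$ is bounded. Indeed, $u(f_j)\ge4^j$ for all $j\ge1$ would give $u(\sum2^{-j}f_j)=\infty$. We use this fact in the next two results.

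COROLLARY 5.1. *Suppose $\theta$ has a bounded unbiased estimator on $\mathcal D(\mathcal F_0)$, or an unbiased estimator with finite variance throughout $\mathcal E(\mathcal F_0)$. Then $\theta(f)=\int\varphi f$ for a bounded Borel function $\varphi$.*

PROOF. In the first case, Theorem 5.1(a) shows that $M+\theta$ and $M-\theta$ are concave, where $M$ bounds $|T|$.

In the second case, the envelope $z$ of $T^2$ is finite by Lemma 5.1(iii), hence bounded, and $\theta^2\le z$. For $\varepsilon>0$, the nonnegative estimators $\varepsilon T^2\pm T+1/(4\varepsilon)$ have the concave envelopes $\varepsilon z\pm\theta+1/(4\varepsilon)$. Dropping the constant and letting $\varepsilon\to0$ shows that $\pm\theta$ are concave.

In both cases $\theta$ is bounded and affine, so it extends to a bounded linear functional on $L^1(R)$. ∎

Under either hypothesis, then, the empirical measure already estimates $\theta$ without bias.

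Now let $\theta$ be a weakly continuous real functional on all probability measures on $R$, and let $\mu_n$ be the empirical measure. Denote by $T^*$ the estimator obtained by writing $\theta(\mu_n)$ for $s_n$ in $\Delta_0$ and (4.3). This is the antithetic estimator of Blanchet and Glynn [4].

THEOREM 5.2. *Suppose that such a $\theta$ has an unbiased estimator $T$ on $\mathcal E(\mathcal F_0)$. Then $T^*$ is unbiased for every stationary ergodic process with a marginal density $f$, Markov or not, and*
$$\mathrm E|T^*|\le\sup_{P\in\mathcal E(f)}\mathrm E_P|T|.$$
*In particular, $T^*$ minimizes the right-hand side among unbiased estimators, simultaneously for all $f$.*

PROOF. Take $u,v$ from (5.2), both bounded by $M$, say. For $L>M$, the infima defining $u_L(\hat f_{nm})$ and $v_L(\hat f_{nm})$ may be restricted to densities $g$ with $\|g-\hat f_{nm}\|_1\le M/L$. These are within $M/L+1/m$ of $\mu_n$ in the Prokhorov metric, and $u(g)-v(g)=\theta(g)$.

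By continuity of $\theta$, the statistics (4.2) for $u$ and $v$ therefore differ by exactly $\theta(\mu_n)$. So $T^*$ is the difference of the two estimators of Section 4, and (4.4) and (4.5) give $\mathrm E|T^*|\le u(f)+v(f)$. Finally, $|\theta(\mu_n)|\le M$, so the ergodic theorem gives $\mathrm E\,T^*=\lim_j\mathrm E\,\theta(\mu_{2^j})=\theta(f)$. ∎

## 6. Examples

We begin with the density at a point, which we take to be the origin. Let $f_0$ be the standard normal density. Let $K$ be infinitely differentiable with compact support, $\int K=0$ and $K(0)=1$.

THEOREM 6.1. *Let $\theta(f)=f(0)$.*

(a) *If $\mathcal F$ consists of all densities which belong to $\mathrm{Lip}\,\lambda$ for some $0<\lambda\le1$, then $\theta$ is estimable on $\mathcal D(\mathcal F)$.*

(b) *If $\mathcal F$ consists of all continuous densities, then $\theta$ is not estimable even on $\mathcal I(\mathcal F)$.*

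(c) *Let $\mathcal F$ be a class of continuous densities containing $f_0$ and, for all large $j$, the densities $f_0(x)+t_jK(jx)$, where $0<t_j\to0$. Then $\theta$ is not estimable on $\mathcal E(\mathcal F)$, and it has no nonnegative unbiased estimator on $\mathcal D(\mathcal F)$.*

With $t_j=e^{-j}$, every derivative of the perturbation in (c) tends to zero uniformly. Thus (c) applies to every Hölder ball centred at $f_0$, of any order.

PROOF. (a) Let $\psi_j=\hat f_{nm}(0)$ with $n=4^j$ and $m=2^j$. For our delta-sequence, Theorem 4.1 of [14] gives
$$\mathrm E(\hat f_{nm}(0)-f(0))^2\le C_0m/n+C_1m^{-2\lambda}.$$
Its proof uses only $(D_0)$ and $f\in\mathrm{Lip}\,\lambda$. Hence $\sum\mathrm E|\psi_j-f(0)|<\infty$, and (2.2) applies to the successive differences of the $\psi_j$.

(b) We use an oscillation argument of the kind found in [9]. Suppose $\theta=u-v$ as in Theorem 3.1. Let $G$ be the Banach space of continuous functions which vanish off $[-1,1]$ and have integral zero, with the supremum norm. For small $g\in G$, put $W(g)=(u+v)(f_0+g)$. This function is finite and lower semicontinuous. By Baire's theorem it is bounded on some open ball $B$, with centre $g_0$ and radius $\varepsilon$.

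Fix $g\in B$, and choose $s=\pm\varepsilon/2$ so that $|g_0(0)+s-g(0)|\ge\varepsilon/2$. Let $b_j(x)=(1-j|x|)^+$. Let $\chi$ be continuous and vanish off $[-1,1]$, with $\chi(0)=0$ and $\int\chi=1$. Put
$$g_j=(1-b_j)g+b_j(g_0+s)-c_j\chi,$$
where $c_j\to0$ is chosen to make $\int g_j=0$.

For large $j$ we have $g_j\in B$. Also $g_j\to g$ in $L^1$, while $|g_j(0)-g(0)|\ge\varepsilon/2$. The increments of $u$ and $v$ from $f_0+g$ to $f_0+g_j$ are both at least $-o(1)$, and they differ by at least $\varepsilon/2$. Hence $\sup_BW\ge W(g)+\varepsilon/2$ for every $g\in B$, which is impossible.

(c) Put $d_j(x)=K(jx)$. For a fixed small $c>0$, the functions $f_0\pm cd_j$ are densities and tend to $f_0$ in $L^1$. If $u\in\mathcal C$ is finite at $f_0$, then $u(f_0\pm cd_j)\ge u(f_0)-\eta_j$, where $0\le\eta_j\to0$. Concavity along the segment joining these two densities gives
$$|u(f_0+td_j)-u(f_0)|\le t\eta_j/c,\qquad0\le t\le c.$$
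Thus the increment of $u$ at $t=t_j$ is $o(t_j)$, whereas that of $\theta$ is $t_j$. Both assertions follow from Theorem 5.1. ∎

*Functions of a probability.* Let $p=\int_0^\infty f$, $\theta=\varphi(p)$ and $\mathcal F=\mathcal F_0$. A finite concave function on $[0,1]$ is bounded and lower semicontinuous. In the other direction, members of $\mathcal C$ can be restricted to a segment of densities on which $p$ runs from $0$ to $1$. We obtain the following.

- Under Doeblin's condition, every continuous $\varphi$ is estimable.
- Under ergodicity, $\varphi$ is estimable exactly when it is a difference of finite concave functions on $[0,1]$. Thus $|p-\frac12|$ is estimable and $|p-\frac12|^{1/2}$ is not.
- Under either assumption, a nonnegative unbiased estimator exists exactly when $\varphi$ is nonnegative and concave. There is one for $\sqrt p$ and none for $p^2$.
- Under either assumption, a bounded unbiased estimator exists exactly when $\varphi$ is affine, in contrast with [11].

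*Functions of a positive mean.* Let $\mathcal F$ consist of the densities on $(0,\infty)$ with finite mean $\mu$. Then $\varphi(\mu)$ has a nonnegative unbiased estimator on $\mathcal D(\mathcal F)$ if and only if $\varphi$ is nonnegative and concave. For sufficiency, such a $\varphi$ is continuous and nondecreasing, so $\varphi(\int|x|f)$ belongs to $\mathcal C$ when $\varphi(\infty)$ is defined as a limit. For independent observations $e^\mu$ has a nonnegative unbiased estimator (see [10]). On $\mathcal D(\mathcal F)$ it has none.

*The integral of the squared density.* Let $\mathcal F=\mathcal F_0\cap L^2$. The functional $\int f^2$ is the supremum of $2\int gf-\int g^2$ over bounded $g\in L^2$. It therefore belongs to $\mathcal L$, and is estimable on $\mathcal D(\mathcal F)$ without any smoothness assumption.

It is not estimable on $\mathcal E(\mathcal F)$. On $[0,1]$, the densities $1\pm\sin2\pi jx$ converge in the topology of Section 2 to their midpoint, the uniform density. By concavity and lower semicontinuity, every member of $\mathcal C$ which is finite at the midpoint is continuous along these sequences. The functional $\int f^2$ is not.

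## 7. Estimators with finite variance and finite expected sample size

For $b>0$, let $\mathcal B_b$ consist of the processes in $\mathcal E(\mathcal F_0)$ with $\beta(k)=O(k^{-b})$. As before, $p=\int_0^\infty f$.

THEOREM 7.1. *Let $\varphi\in C^2[0,1]$ be non-affine. If $b>1$, then $\varphi(p)$ has an unbiased estimator with $\mathrm E\,T^2<\infty$ and $\mathrm E\,N<\infty$ for every process in $\mathcal B_b$. If $b<1$, it has none.*

PROOF. Suppose first that $b>1$. We may take $b\le2$. Let $Y_i=1\{X_i>0\}-p$ and put $\beta(0)=1$. For ordered indices with largest gap $k$, splitting at that gap gives
$$|\mathrm E\,Y_{i_1}Y_{i_2}Y_{i_3}Y_{i_4}|\le C\beta(k)+|\mathrm E\,Y_{i_1}Y_{i_2}|\,|\mathrm E\,Y_{i_3}Y_{i_4}|.$$
Consequently
$$\mathrm E\Big(\sum_{i\le n}Y_i\Big)^4\le Cn\sum_{k<n}(k+1)^2\beta(k)+Cn^2=O(n^{4-b}).$$

Use (4.3) with $s_n=\varphi(\hat p_n)$, where $\hat p_n$ is the proportion of positive observations. By Taylor's formula, $|\Delta_j|$ is at most a constant times the squared difference of the two half-sample proportions. Hence $\mathrm E\Delta_j^2=O(2^{-jb})$, and (2.2) gives unbiasedness. With $\alpha_j$ proportional to $2^{-j(1+b)/2}$, both
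$$\mathrm E\,T^2=\sum_j\mathrm E\Delta_j^2/\alpha_j\quad\text{and}\quad\mathrm E\,N=\sum_j2^j\alpha_j$$
are finite.

Now let $b<1$, and suppose that such an estimator exists. Choose $p_0,a\in(0,1)$ such that
$$c(p)=\varphi(p)+\varphi'(p)(a-p)-\varphi(a)$$
does not vanish at $p_0$. Take densities $g_0,g_1,\dots$ with disjoint supports, where $g_0$ gives mass $p_0$ to $(0,\infty)$ and the others give it mass $a$. Let $Q_j$ be the independent process with density $g_j$, and put $P_0=Q_0$.

We construct $P_j$ from $P_{j-1}$. Let $\varepsilon$ be small and $w=\varepsilon^b$. Let $\{I_t\}$ be the stationary chain on $\{0,1\}$ which at each step, with probability $\varepsilon$, is redrawn from the Bernoulli distribution with mean $w$. During each run of zeros, the observations follow a fresh stationary copy of $P_{j-1}$. During each run of ones, they follow $Q_j$.

Because the supports are disjoint, the resulting process $P_j$ is stationary Markov with a transition density. Its parameter is $p_j=(1-w)p_{j-1}+wa$. We have $\mathrm P(I_{k+1}=1\mid I_1)-w=(1-\varepsilon)^k(I_1-w)$. Given the whole path of $I$, the variable $X_{k+1}$ depends on $X_1$ only if $I_1=\dots=I_{k+1}=0$. Therefore
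$$\beta_j(k)\le\beta_{j-1}(k)+2\varepsilon^be^{-k\varepsilon}.\tag{7.1}$$
In particular, $P_j\in\mathcal B_b$.

Couple $P_j$ with $\bar P=(1-w)P_{j-1}+wQ_j$ so that the observations agree until $I_t$ first changes. The probability of a change before the estimator stops is at most
$$\varepsilon w(\mathrm E_{P_{j-1}}N+\mathrm E_{Q_j}N)=C_j\varepsilon w.$$
By unbiasedness, $\mathrm E_{P_j}T-\mathrm E_{\bar P}T=wc(p_{j-1})+O(w^2)$. The Cauchy–Schwarz inequality gives
$$|wc(p_{j-1})+O(w^2)|\le(C_j\varepsilon w)^{1/2}\{(\mathrm E_{P_j}T^2)^{1/2}+(\mathrm E_{\bar P}T^2)^{1/2}\}.$$
As $\varepsilon\to0$, the quantity $\mathrm E_{\bar P}T^2$ stays bounded and $w/\varepsilon\to\infty$. Provided that $c(p_{j-1})\ne0$, it follows that $\mathrm E_{P_j}T^2\to\infty$.

Let $h_n$ be the functions in (2.1) for $T^2$. The $n$-dimensional laws of $P_j$ and $P_{j-1}$ differ by at most $nw$ in total variation. We can therefore choose $\varepsilon=\varepsilon_j\le\varepsilon_{j-1}/2$ and $n_j$ successively so that
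$$c(p_j)\ne0,\qquad\mathrm E_{P_j}h_{n_i}>i\quad(1\le i\le j).$$
The finite-dimensional densities of $P_j$ converge in $L^1$. Their Markov factorization passes to the limit along an almost everywhere convergent subsequence, so the limit $P$ is a stationary Markov process with a transition density. By (7.1) and the geometric decrease of $\varepsilon_j$,
$$\beta(k)\le2\sum_j\varepsilon_j^be^{-k\varepsilon_j}=O(k^{-b}).$$
Thus $P\in\mathcal B_b$. But $\mathrm E_PT^2\ge\mathrm E_Ph_{n_i}\ge i$ for every $i$, a contradiction. ∎

*Remark.* The transition densities constructed in Lemma 5.1(i) are continuous when $f$ is. For classes of continuous densities, Theorems 3.1 and 5.1(a) therefore remain true when the transition densities are required to be continuous, as in [14]. The necessity proofs of Theorems 5.1(b) and 7.1 use transition densities which may be discontinuous. We have not settled the case $b=1$ of Theorem 7.1, or the corresponding characterization for functionals of the transition density.
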